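\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\E{\mathbb E}
\def\g{{\mathrm g}}
\def\Rc{\mathcal R}
\def\Cc{\mathcal C}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof for Interference-Assisted\\ Secret Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper that knows nothing about a confidential message can still
protect it by sending a random codeword. Tang, Liu, Spasojevi\'{c}
and Poor gave an achievable secrecy rate for this model. In this
paper their theorem is given a short, self-contained proof for finite
alphabets, with a necessary correction on one boundary line of their
rate regions. Whether or not a terminal can decode the helper, its
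performance is bounded in terms of one likelihood ratio. Markov's
inequality turns this ratio into an error bound, and Jensen's
inequality turns it into a leakage bound. Neither step uses typical
sets, Fano's inequality, a second layer of binning, or a division
into cases. Every rate strictly below the stated one is shown to be
achievable, also with strong secrecy, and the same is shown for the
symmetric Gaussian channel under average power constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless signal reaches unintended listeners, but it reaches them
mixed with whatever else is on the air. A friendly terminal can
therefore protect a message by interfering with it. If this terminal
sends a word from a public codebook, then each listener may either
decode the word or treat it as noise, and the size of the codebook
determines which choice is better.

The setting is called the \textit{wiretap channel with a helping
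interferer} (WT-HI). It extends the wiretap channel of Wyner
\cite{Wyner} and of Csisz\'{a}r and K\"{o}rner \cite{CK}. Tang, Liu,
Spasojevi\'{c} and Poor \cite[Theorem~1]{TLSP08} gave an achievable
secrecy rate that allows a helper codebook of any rate, and so covers
both cooperative jamming \cite{TY} and noise forwarding \cite{LE}.
Their proof appears in \cite[Appendix~I]{TLSP11}. It uses two
typicality decoders at the intended receiver. It also uses a second
layer of binning, arranged so that an eavesdropper who is told the
message can decode part of the dummy information. An extension in
\cite{MYP} proceeds by cases, using typicality and Fano's inequality.

Later tools offer a shorter route. Bandemer, El~Gamal and Kim
\cite{BEK} use a single typicality decoder, whose error probability
is bounded in two ways according to the role of the interference.
Secrecy can be derived from channel resolvability \cite{BL}, including
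its form for the multiple access channel (MAC) \cite{FBS,HC}. The MAC
bound, for example \cite[Proposition~1]{HC}, needs a large enough
helper codebook. Small codebooks call for a separate single-user
argument in which the eavesdropper is given the helper's word. This
route therefore has two cases at each terminal.

In this paper, the cases are removed by one device: to a likelihood
summed over the helper's codebook, we add its average over all
codebooks. The padded sum serves as the decoding metric, and a padded
sum also serves as the reference distribution at the eavesdropper.
Each terminal is then handled by one conditional expectation, and the
same ratio appears at both. The rate regions of \cite{TLSP08} are read
off from its growth rate. No coding theorem or resolvability theorem
is invoked.

The code ensemble is that of \cite{TLSP08}, and the elementary steps
are borrowed. Markov's inequality is applied to the score of a wrong
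codeword as by Lomnitz and Feder \cite{LF}. Jensen's inequality is
applied to the unsent codewords as by Hou and Kramer \cite{HK}; see
also \cite{YAG}. The saturation of a random codebook's effect as its
rate grows is expressed through entropies in \cite[Lemma~1]{BEK}.
Mixing in a fixed distribution to keep a denominator large is familiar
from defensive importance sampling \cite{Hesterberg}. The contribution
here is the padding of the helper's codebook and the resulting pair of
bounds in Lemma~\ref{lem:main}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:result}
states the theorem and contains its entire proof. The later sections
are supplements: Section~\ref{sec:GI} interprets the rate
geometrically, Section~\ref{sec:strong} treats strong secrecy, and
Section~\ref{sec:Gaussian} treats the symmetric Gaussian channel.
Section~\ref{sec:conclusions} concludes.

\section{System Model}\label{sec:model}

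The channel $p(y_1,y_2|x_1,x_2)$ is memoryless, and its alphabets are
finite except in Section~\ref{sec:Gaussian}. The inputs $X_1$ and
$X_2$ belong to the transmitter and the helper. The outputs $Y_1$ and
$Y_2$ belong to the intended receiver and the eavesdropper. Boldface
denotes sequences of length $n$, and $p$ applied to sequences denotes
the $n$-fold product. Logarithms are binary and $[u]^+=\max\{u,0\}$.

The message $W$ is uniform on $\{1,\dots,M\}$. A code consists of a
stochastic map from $W$ to $\bX_1$, a distribution from which the
helper draws $\bX_2$ independently of $(W,\bX_1)$, and a deterministic
decoder that estimates $W$ from $\bY_1$. The code is public, and $P_e$
is its average error probability.

As in \cite{TLSP08}, a secrecy rate $R$ is \textit{achievable} if, for
each $\epsilon>0$ and all large $n$, some code has
\[
M\ge 2^{nR},\quad P_e\le\epsilon,\quad
R-\tfrac1n H(W|\bY_2)\le\epsilon .
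\]
Since $H(W|\bY_2)=\log M-I(W;\bY_2)$, it suffices to have
$M\ge2^{nR}$ and
\begin{equation}\label{goal}
P_e+\tfrac1n I(W;\bY_2)\le\epsilon .
\end{equation}
The secrecy capacity is the supremum of the achievable rates.

\section{Achievable Secrecy Rate}\label{sec:result}

Fix an input distribution $p(x_1)p(x_2)$. Let $\Rc_1^{[\rm MAC]}$ be
the set of nonnegative pairs $(R_1,R_2)$ with
\begin{gather*}
R_1\le I(X_1;Y_1|X_2),\qquad R_2\le I(X_2;Y_1|X_1),\\
R_1+R_2\le I(X_1,X_2;Y_1).
\end{gather*}
Define $\Rc_2^{[\rm MAC]}$ in the same way, with $Y_2$ in place of
$Y_1$ and with these three inequalities strict. Among nonnegative
pairs, let
\begin{align*}
\Rc_1^{[\rm S]}&=\{R_1\le I(X_1;Y_1),\ R_2> I(X_2;Y_1|X_1)\},\\
\Rc_2^{[\rm S]}&=\{R_1< I(X_1;Y_2),\ R_2\ge I(X_2;Y_2|X_1)\}.
\end{align*}

\begin{theorem}[Tang \textit{et al.} \cite{TLSP08}]\label{thm:main}
Suppose that $R_{1,s},R_{1,d},R_2\ge0$ satisfy
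\begin{align*}
(R_{1,s}+R_{1,d},R_2)&\in\Rc_1^{[\rm MAC]}\cup\Rc_1^{[\rm S]},\\
(R_{1,d},R_2)&\notin\Rc_2^{[\rm MAC]}\cup\Rc_2^{[\rm S]}.
\end{align*}
Then every rate in $[0,R_{1,s})$ is achievable, and so is $R_{1,s}$
itself if $R_{1,d}>0$. Hence the secrecy capacity is at least the
supremum $R_s$ of $R_{1,s}$ over all such triples and all product
input distributions.
\end{theorem}

\begin{remark}
The statement differs from the printed one at two boundaries, where a
literal reading of the latter is false.

First, \cite{TLSP08} prints $R_2>I(X_2;Y_2|X_1)$ in $\Rc_2^{[\rm S]}$,
which leaves the line of equality out of both of the eavesdropper's
regions. For $Y_1=Y_2=X_1$ with $X_1$ a fair bit, this would admit
$(R_{1,s},R_{1,d},R_2)=(1,0,0)$, although the secrecy capacity is zero.

Second, when $R_{1,d}=0$ the rate $R_{1,s}$ may be attainable only as
a limit. Let $Y_2$ be constant, and let $X_1\to Y_1$ be a binary
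symmetric channel with capacity $0<C<1$, unaffected by $X_2$. Then
$R_s=C$. However, the largest $\log M$ compatible with
$P_e\le\epsilon$ is $nC-\Theta(\sqrt n)$ for fixed $\epsilon<1/2$
\cite{PPV}.
\end{remark}

\subsection{Coding Scheme}

Fix positive integers $M$, $K$ and $L$. Codebook $\Cc_1$ has $M$ bins
of $K$ words $\bx_1(w,k)$, and codebook $\Cc_2$ has $L$ words
$\bx_2(l)$. All words are drawn independently, from $p(\bx_1)$ and
$p(\bx_2)$ respectively. The transmitter sends a uniformly chosen word
of bin $W$, and the helper sends a uniformly chosen word of $\Cc_2$.
The receiver outputs the bin of a word $\bx$ of $\Cc_1$ that maximizes
\begin{equation}\label{score}
S(\bx)=\sum_{l=1}^L p(\bY_1|\bx,\bx_2(l))+L\,p(\bY_1|\bx),
\end{equation}
breaking ties by a fixed rule. The last term is the padding.

Let $T$ consist of the chosen indices, the sent words $\bX_1,\bX_2$,
and the outputs $\bY_1,\bY_2$. With the codebooks random,
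$(\bX_1,\bX_2,\bY_1,\bY_2)$ is an i.i.d.\ sequence with the
single-letter law $p$. Given $T$, the \textit{unsent} words, meaning
those at the other indices, are still independent with their original
laws. Since the input distribution is a product, we have the following
rule.
\begin{itemize}
\item[$(*)$] Given $T$, averaging a likelihood of $\bY_t$ over an
unsent word deletes that word from the conditioning.
\end{itemize}
For example, if $\bx_1(w,k)$ is unsent, then
$\E[p(\bY_t|\bx_1(w,k),\bX_2)\,|\,T]=p(\bY_t|\bX_2)$.

\subsection{Error and Leakage}

For $t=1,2$, define the ratio
\begin{equation}\label{ratio}
\Lambda_t=\frac{A_t}{B_t}
=\frac{p(\bY_t|\bX_1,\bX_2)+L\,p(\bY_t|\bX_1)}
      {p(\bY_t|\bX_2)+L\,p(\bY_t)},
\end{equation}
where $A_t$ and $B_t$ are the displayed numerator and denominator.
They are functions of $T$, and all four likelihoods are positive with
probability one. Below, $P_e$ and $I(W;\bY_2)$ are computed for fixed
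codebooks, and $\E$ includes the average over codebooks.

\begin{lemma}\label{lem:main}
For all $n$, $M$, $K$ and $L$,
\begin{align}
\E P_e&\le \E\min\{1,\,2MK/\Lambda_1\},\label{err}\\
\E I(W;\bY_2)&\le 1+\E\log(1+\Lambda_2/K).\label{leak}
\end{align}
\end{lemma}

\begin{IEEEproof}
The sent word has score $S(\bX_1)\ge A_1$. By $(*)$, the score of an
unsent word has conditional mean
\[
p(\bY_1|\bX_2)+(2L-1)\,p(\bY_1)\le 2B_1
\]
given $T$. By Markov's inequality, it reaches $A_1$ with conditional
probability at most $2/\Lambda_1$. A union bound over the unsent words
gives (\ref{err}).

For fixed codebooks, consider the distributions
\begin{align*}
P(\by|w)&=\frac1{KL}\sum_{k,l}p(\by|\bx_1(w,k),\bx_2(l)),\\
Q(\by)&=\frac1{2L}\Big[\sum_l p(\by|\bx_2(l))+L\,p(\by)\Big]
\end{align*}
on the eavesdropper's sequences. The first is the law of $\bY_2$ given
$W=w$, and the second does not depend on $w$. The mean of
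$\log[P(\bY_2|W)/Q(\bY_2)]$ is thus $I(W;\bY_2)$ plus the divergence of
the law of $\bY_2$ from $Q$. Hence
\begin{equation}\label{var}
\E I(W;\bY_2)\le\E\log\frac{P(\bY_2|W)}{Q(\bY_2)} .
\end{equation}
Now $2L\,Q(\bY_2)\ge B_2$. By $(*)$, given $T$, the $L$ terms of
$KL\,P(\bY_2|W)$ that contain the sent word of $\Cc_1$ have total mean
at most $A_2$. For each other $k$, the $L$ terms have total mean at
most $B_2$. Therefore
\[
\E\Big[\frac{P(\bY_2|W)}{Q(\bY_2)}\,\Big|\,T\Big]
\le\frac{A_2+KB_2}{KL}\cdot\frac{2L}{B_2}
=2\Big(1+\frac{\Lambda_2}{K}\Big),
\]
and Jensen's inequality gives (\ref{leak}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $L=\lceil2^{nR_2}\rceil$, and define
\begin{multline}\label{F}
F_t=\max\{I(X_1,X_2;Y_t),\,R_2+I(X_1;Y_t)\}\\
-\max\{I(X_2;Y_t),\,R_2\}.
\end{multline}
By the chain rule and $I(X_2;Y_t)\le I(X_2;Y_t|X_1)$, this equals
\[
\min\{I(X_1;Y_t|X_2),\ I(X_1,X_2;Y_t)-R_2\}
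\]
for $R_2\le I(X_2;Y_t|X_1)$, and it equals $I(X_1;Y_t)$ for
$R_2\ge I(X_2;Y_t|X_1)$. The hypotheses of the theorem therefore read
\begin{equation}\label{hyp}
R_{1,s}+R_{1,d}\le F_1,\qquad R_{1,d}\ge F_2 .
\end{equation}

Dividing the numerator and denominator of (\ref{ratio}) by $p(\bY_t)$
gives
\[
\log\Lambda_t=\log(2^{i_{12}}+L2^{i_1})-\log(2^{i_2}+L).
\]
Here $i_{12}$, $i_1$ and $i_2$ are sums of $n$ i.i.d.\ log-likelihood
ratios, with means $nI(X_1,X_2;Y_t)$, $nI(X_1;Y_t)$ and $nI(X_2;Y_t)$.
The two logarithms exceed $\max\{i_{12},nR_2+i_1\}$ and
$\max\{i_2,nR_2\}$, respectively, by amounts in $[0,2]$. Comparing with
(\ref{F}), we get
\begin{equation}\label{D}
D_t:=|\log\Lambda_t-nF_t|\le2+\sum_{j\in\{1,2,12\}}|i_j-\E i_j| .
\end{equation}
Each $i_j$ has variance $O(n)$, so $\E D_t=O(\sqrt n)$.

Let $M=\lceil2^{nR}\rceil$ and $K=\lceil2^{nR'}\rceil$, where
$R,R'\ge0$ and $R+R'<F_1$. Since $D_1/n\to0$ in probability, so does
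$2MK/\Lambda_1$, and (\ref{err}) gives $\E P_e\to0$. From (\ref{leak})
and $\log(1+u)\le1+[\log u]^+$,
\[
\E I(W;\bY_2)\le2+n[F_2-R']^++\E D_2 .
\]
Consequently,
\begin{equation}\label{final}
\limsup_{n\to\infty}\E\big[P_e+\tfrac1nI(W;\bY_2)\big]\le[F_2-R']^+ .
\end{equation}
For $R<R_{1,s}$, take $R'=R_{1,d}$. For $R=R_{1,s}$ and $R_{1,d}>0$,
take $R'=R_{1,d}-\delta$ with $0<\delta<\min\{\epsilon,R_{1,d}\}$. By
(\ref{hyp}), we have $R+R'<F_1$, and the right side of (\ref{final}) is
less than $\epsilon$. For each large $n$, some pair of codebooks
therefore satisfies (\ref{goal}). \hfill$\blacksquare$

\section{Geometric Interpretations}\label{sec:GI}

Regard $F_t$ as a function of $R_2$. Its graph is the upper boundary of
$\Rc_t^{[\rm MAC]}\cup\Rc_t^{[\rm S]}$. It is flat at height
$I(X_1;Y_t|X_2)$ until $R_2=I(X_2;Y_t)$, falls with slope $-1$ until
$R_2=I(X_2;Y_t|X_1)$, and is then flat at height $I(X_1;Y_t)$. At the
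first corner the padding takes over the denominator of (\ref{ratio}),
and at the second it takes over the numerator. Thus the sums in
(\ref{ratio}) make the choice between decoding the helper and treating
it as noise.

The gap $F_1-F_2$ cannot increase where $F_2$ is flat, and it cannot
decrease where $F_2$ falls. It is therefore largest at $R_2=0$ or at
$R_2=I(X_2;Y_2|X_1)$. Its values there are $\Delta_1$ and
$\max\{\Delta_2,\Delta_3\}$, respectively, where
\begin{align*}
\Delta_1&=I(X_1;Y_1|X_2)-I(X_1;Y_2|X_2),\\
\Delta_2&=I(X_1;Y_1)-I(X_1;Y_2),\\
\Delta_3&=\min\left\{\begin{array}{l}
I(X_1,X_2;Y_1)-I(X_1,X_2;Y_2),\\
I(X_1;Y_1|X_2)-I(X_1;Y_2)\end{array}\right\}.
\end{align*}
These are the expressions found in \cite{TLSP08} for weak and strong
interference.

\section{Strong Secrecy}\label{sec:strong}

The additive bit in (\ref{leak}) comes from giving the padding half of
the mass of $Q$. A smaller weight removes it.

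\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem~\ref{thm:main}, for each
$R\in[0,R_{1,s})$ there are codes with $M\ge2^{nR}$, $P_e\to0$ and
$I(W;\bY_2)\to0$.
\end{theorem}

\begin{IEEEproof}
Use the same scheme with $F_2<R'<F_1-R$, which is possible by
(\ref{hyp}). As before, $\E P_e\to0$. Put $\theta=1/n$ and
$V(\by)=\sum_lp(\by|\bx_2(l))$, and apply (\ref{var}) with
\[
Q(\by)=\frac{V(\by)+\theta L\,p(\by)}{(1+\theta)L}.
\]
Given $T$ and $\Cc_2$, the mean of $KL\,P(\bY_2|W)$ is
$G+(K-1)V(\bY_2)$, where $G=\sum_lp(\bY_2|\bX_1,\bx_2(l))$. Moreover,
$(1+\theta)L\,Q(\bY_2)$ is at least $V(\bY_2)$ and at least
$\theta B_2$. Hence
\[
\E\Big[\frac{P(\bY_2|W)}{Q(\bY_2)}\,\Big|\,T,\Cc_2\Big]
\le(1+\theta)\Big(1+\frac{G}{\theta KB_2}\Big).
\]
Since $\E[G|T]\le A_2$, Jensen's inequality gives
\[
\E I(W;\bY_2)\le\log(1+1/n)+\E\log(1+n\Lambda_2/K).
\]
Let $\gamma=(R'-F_2)/2$, so that $\Lambda_2/K\le2^{D_2-2n\gamma}$. From
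$1+uv\le(1+u)\max\{1,v\}$ for $u,v\ge0$, we obtain
\[
\log(1+n\Lambda_2/K)\le\log(1+n2^{-n\gamma})+[D_2-n\gamma]^+ .
\]
The last term is at most $D_2^4/(n\gamma)^3$. Each centered i.i.d.\ sum
in (\ref{D}) has fourth moment $O(n^2)$, so $\E I(W;\bY_2)=O(1/n)$.
Thus $\E[P_e+I(W;\bY_2)]\to0$, and the required codebooks exist.
\end{IEEEproof}

\section{Symmetric Gaussian Channels}\label{sec:Gaussian}

For $a\ge0$, consider the channel
\[
Y_1=X_1+\sqrt a\,X_2+N_1,\quad Y_2=\sqrt a\,X_1+X_2+N_2,
\]
with standard Gaussian noises and the power constraints
$\frac1n\E\|\bX_t\|^2\le\bar P_t$. Write $\g(x)=\frac12\log(1+x)$. For
independent inputs $X_t\sim\mathcal N(0,P_t)$,
\begin{align*}
\Delta_1&=\g(P_1)-\g(aP_1),\\
\Delta_2&=\g\big(\tfrac{P_1}{1+aP_2}\big)-\g\big(\tfrac{aP_1}{1+P_2}\big),\\
\Delta_3&=\min\left\{\begin{array}{l}
\g(P_1+aP_2)-\g(aP_1+P_2),\\
\g(P_1)-\g\big(\tfrac{aP_1}{1+P_2}\big)\end{array}\right\}.
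\end{align*}

\begin{theorem}
If $0\le P_t\le\bar P_t$ for $t=1,2$ and
$0\le R<\max\{\Delta_1,\Delta_2,\Delta_3\}$, then there are codes that
meet the power constraints and have $M\ge2^{nR}$, $P_e\to0$ and
$I(W;\bY_2)\to0$.
\end{theorem}

\begin{IEEEproof}
By continuity, we may assume for each $t$ that $P_t<\bar P_t$ or
$P_t=0$. By Section~\ref{sec:GI}, some $R_2$ has $F_1-F_2>R$. Repeat the
proof of Theorem~\ref{thm:strong} with densities in place of
probability mass functions. The single-letter log-likelihood ratios
are polynomials of degree at most two in Gaussian variables, so their
fourth moments are finite. The negative part of the logarithm in
(\ref{var}) is integrable, because $Q(\bY_2)/P(\bY_2|W)$ has mean at
most one. Hence $P_e+I(W;\bY_2)\to0$ in probability over the
codebooks.

The power spent by sender $t$ is the mean square of the entries of
$\Cc_t$, an average of at least $n$ i.i.d.\ variables with mean $P_t$.
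So both power constraints also hold with probability tending to one,
and a single pair of codebooks meets all the requirements.
\end{IEEEproof}

\begin{remark}
For $P_2>0$, the second entry of $\Delta_3$ attains the minimum exactly
when $a\ge1+P_1$. Each nonzero rate listed in
\cite[Theorem~2]{TLSP08} is therefore one of $\Delta_1$, $\Delta_2$
and $\Delta_3$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have derived the WT-HI secrecy rate of \cite{TLSP08} from a single
likelihood ratio. The intended receiver succeeds when this ratio is
much larger than the transmitter's codebook, and the eavesdropper
learns little when its own ratio is much smaller than a bin. Padding
the helper's codebook with its mean makes both bounds valid for every
helper rate, so that the interference regimes need not be analyzed
separately.

\end{document}
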